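# Recall-Optimal Probability-Raising Causes in Uncertain Markov Decision Processes: Hardness, Latest Causes, and the Size of Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Strict probability-raising (SPR) causes explain undesired behavior of a Markov decision process (MDP) by sets of states. Existing methods for optimizing their recall, in both known and uncertain MDPs, return a so-called canonical cause. We show that this set need not be a cause. Finding a recall-optimal SPR cause, a problem reported to be polynomial, is NP-hard even when only one state offers a choice. We then solve the pathwise version of the problem. Among the causes that cover every undesired path covered by a single-state cause, there is a unique latest one whenever any exists, and it is computable in polynomial time. Finally, we determine how many such causes an uncertain parametric MDP requires. After one small random perturbation, polynomially many give a probably approximately correct explanation of any model with a fixed number of parameters and Lipschitz log-probabilities. Without the perturbation, one parameter can force exponentially many. Without the approximation, two parameters can force exponentially many under every small perturbation.

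## 1 Introduction

A model checker reports how likely a stochastic system is to fail. An engineer also needs to know which situations make failure more likely. Probability-raising causality answers this question with a set of states whose visit increases the failure probability under every policy.

Baier et al. [2022, 2024] developed this theory for MDPs and measured a cause by its recall, the share of failures that it precedes. Their optimization method finds all single-state causes and keeps those that can be reached first. The result is called the *canonical cause*. Oura and Ito [2025] carried the method over to uncertain parametric MDPs (upMDPs). They sample parameters, compute the canonical cause of each sample, and discard redundant ones. Their aim is an exhaustive and nonredundant collection with a probably approximately correct (PAC) guarantee.

This program needs two things: optimal causes must be computable, and a few of them must suffice for most parameters. The first has been regarded as settled. For the second, Oura and Ito report small collections in experiments and note that large ones would be hard to interpret. We show that the first fails in general unless P = NP, identify a version that is tractable, and answer the second question for that version.

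The paper makes four contributions.

1. We show that the canonical cause can violate the definition of a cause (Example 1). Finding a recall-optimal cause is NP-hard, and the best worst-case recall is NP-hard to approximate within any factor (Theorem 1).
2. We introduce the *latest cause* and compute it in polynomial time (Theorem 2). It achieves the path coverage claimed for the canonical cause whenever any cause built from single-state causes does.
3. We prove that adding one small random failure probability gives PAC explanations of polynomial size, computable in polynomial time, for any fixed number of parameters (Theorem 3). The MDP may have arbitrary cycles, and the parameter distribution is arbitrary.
4. We show that neither the perturbation nor the approximation can be dropped (Theorem 4).

## 2 Preliminaries

### 2.1 Uncertain Parametric Markov Decision Processes

An MDP $\mathcal M$ has a set $S$ of $n$ states, finitely many actions, a nonempty set $E$ of undesired terminal states, and an initial state $s_0\notin E$ from which all states are reachable. Its *graph* is the set of transitions $(s,a,s')$ of positive probability. A path from $s_0$ to $E$ is *undesired*. In our constructions $E=\{e\}$, and all unspecified probability goes to an absorbing safe state $\bot$. We ignore the loop at $\bot$ when calling an MDP acyclic.

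As in the papers above, policies may randomize and use the history. We write $w_s$ and $v_s$ for the minimal and maximal probabilities of $\Diamond E$ (reaching $E$) from $s$. Memoryless deterministic policies attain both [Baier and Katoen, 2008].

Two MDPs are *$\eta$-close* if they have the same graph and corresponding transition probabilities differ by a factor of at most $\exp(\eta)$. A upMDP is a family $(\mathcal M_u)_{u\in[0,1]^m}$ with a distribution $\mathbb P$ from which $u$ can be sampled. We assume that, for some $L>0$, the MDPs $\mathcal M_u$ and $\mathcal M_{u'}$ are always $L\|u-u'\|_\infty$-close. Such an $L$ exists whenever the nonzero transition probabilities are polynomials that are positive on $[0,1]^m$.

### 2.2 Probability-Raising Causality

Let $c\in S\setminus E$ and $B\subseteq S\setminus(E\cup\{c\})$. Let $\psi_{c,B}$ be the set of paths from $s_0$ that avoid $B$ and end at their first visit to $c$. The same symbol denotes the event that a run has such a prefix. We say that $c$ *passes against* $B$ if

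$$\Pr\nolimits^\pi(\Diamond E\mid\psi_{c,B})>\Pr\nolimits^\pi(\Diamond E)\quad\text{for every }\pi\text{ with }\Pr\nolimits^\pi(\psi_{c,B})>0 .$$

**Definition 1** (SPR cause [Baier et al., 2022]). A set $C\subseteq S\setminus E$ is a *cause* if every $c\in C$ satisfies the following conditions.

- **(M)** $\psi_{c,C\setminus\{c\}}\ne\emptyset$.
- **(S)** $c$ passes against $C\setminus\{c\}$.

We allow $C=\emptyset$. Let $\mathscr C$ be the set of states $c$ such that $\{c\}$ is a cause. The canonical cause consists of those $c\in\mathscr C$ with $\psi_{c,\mathscr C\setminus\{c\}}\neq\emptyset$.

**Definition 2** (Recall). The *recall* of $C$ under $\pi$ is $\Pr^\pi(\Diamond C\mid\Diamond E)$, where only policies with $\Pr^\pi(\Diamond E)>0$ are considered. Its infimum over $\pi$ is the *worst-case recall*, which Baier et al. maximize. Following Oura and Ito, a cause is *recall-optimal* if, under each policy, no cause has greater recall.

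The existing methods rest on the statement that $C$ is a cause if and only if $C\subseteq\mathscr C$ and (M) holds [Oura and Ito, 2025, Lemma 1, quoting Baier et al., 2022]. This statement is false.

**Example 1.** From $s_0$, the process moves to $a$ with probability $4/9$ and to $b$ with probability $2/9$. Both states have an action *low*, which leads to $e$ with probability $1/2$. The action *high* leads surely from $a$ to $b$, and surely from $b$ to $e$.

Here $w_a=w_b=1/2$. Conditioned on avoiding $a$, the probability of $e$ is at most $2/5$. Conditioned on avoiding $b$, it is at most $2/7$. Hence $\mathscr C=\{a,b\}$, and this is also the canonical cause.

Consider the policy that plays *high* at $a$, and plays *high* at $b$ exactly when it came through $a$. Under this policy,
$$\Pr(\Diamond e\mid\psi_{b,\{a\}})=\tfrac12<\tfrac59=\Pr(\Diamond e).$$
So $\{a,b\}$ is not a cause.

Adding $a$ removes some visits to $b$ from the conditioning event, and a policy can use those visits to raise the baseline. The example also refutes the SPR part of Lemma 3 of Baier et al. [2022]. If $\mathbb P$ is concentrated on this MDP, Theorem 1 of Oura and Ito certifies that $\{a,b\}$ is a cause with probability close to one, although that probability is zero. The test for single-state causes is unaffected.

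**Definition 3** (Complete cause). A cause $C\subseteq\mathscr C$ is *complete* if it meets every undesired path that $\mathscr C$ meets.

This is the path condition that Oura and Ito check on each sample, together with the requirement that $C$ really is a cause.

An MDP has a *tie* if some state $c$ with $w_c=v_c=v_{s_0}$ is reachable from a state $b$ with $v_b>v_{s_0}$.

**Lemma 1.** *In an MDP without ties, every cause is contained in $\mathscr C$. If such an MDP has a complete cause, then its recall-optimal causes are exactly its complete causes.*

## 3 Problem Setting

We first consider a known model.

**Problem 1.** Given an MDP with rational probabilities, find a recall-optimal cause, a cause of maximal worst-case recall, or a complete cause.

For a upMDP and a collection $\mathcal C\subseteq2^S$, define
$$R(\mathcal C)=\mathbb P(\mathcal C\text{ contains a recall-optimal cause of }\mathcal M_u),$$
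$$Q(\mathcal C)=\mathbb P(\mathcal C\text{ contains a complete cause of }\mathcal M_u).$$
The quantity $R$ is the recall-optimal probability of Oura and Ito with their threshold $\delta$ set to zero. The largest possible value of $Q$ is $Q^*=Q(2^S)$. In particular, $Q^*=1$ whenever the canonical cause is almost surely a cause.

**Problem 2.** Given $\varepsilon,\beta\in(0,1)$, find a small collection $\mathcal C^*$ with the following properties.

- **Exhaustiveness:** $Q(\mathcal C^*)\ge Q^*-\varepsilon$ with confidence $\beta$.
- **Nonredundancy:** removing any member of $\mathcal C^*$ strictly decreases $Q$.

## 4 Identification of Optimal Probability-Raising Causes

Sections 4.1 and 4.2 treat Problem 1, and Section 4.3 treats Problem 2. All proofs are in Appendix A.

### 4.1 Hardness of Recall Optimization

**Theorem 1.**

*(a) Finding a recall-optimal cause is NP-hard, and so is finding a cause of maximal worst-case recall. This holds for acyclic MDPs in which a recall-optimal cause exists and only one state has more than one action.*

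*(b) Deciding whether some cause has positive worst-case recall is NP-complete. For acyclic MDPs, it is NP-hard to distinguish an optimal worst-case recall of $0$ from one of at least $1/6$.*

Table 1 in each of Baier et al. [2022, 2024] lists recall optimization for SPR causes as polynomial. By Theorem 1, this can hold only if P = NP. Part (a) also shows that maximizing $R$ is NP-hard even when the parameters are known.

### 4.2 The Latest Cause

Example 1 suggests placing a cause as late as possible, so that its states hide few visits from one another. For $U\subseteq\mathscr C$, define:

- $\mathrm{last}(U)$, the states of $U$ from which some path reaches $E$ without meeting $U$ again;
- $K(U)$, the states of $\mathrm{last}(U)$ that are the first state of $\mathrm{last}(U)$ on some path from $s_0$.

**Algorithm 1** (Latest cause).

1. Set $U\leftarrow\mathscr C$.
2. While some $c\in K(U)$ does not pass against $K(U)\setminus\{c\}$, remove one such $c$ from $U$.
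3. If $K(U)$ meets every undesired path that $\mathscr C$ meets, return $K(U)$. Otherwise return *none*.

Let $\mathrm{Pre}(C)$ be the set of states that lie on paths from $s_0$ avoiding $C$.

**Theorem 2.** *For every MDP, Algorithm 1 runs in polynomial time and returns a complete cause if and only if one exists. Its output is then the unique complete cause $K$ such that $\mathrm{Pre}(C)\subseteq\mathrm{Pre}(K)$ for every complete cause $C$.*

We call this set the *latest cause*. By Lemma 1, it is recall-optimal in the absence of ties.

**Example 2.** In Example 1, the algorithm removes $b$ and returns *none*. Now delete the action *low* at $a$. The canonical cause is still $\{a,b\}$, and it is still not a cause. Algorithm 1 returns the complete cause $\{b\}$.

### 4.3 PAC-Guaranteed Collections of Polynomial Size

For $z>0$, let $\mathcal M^z$ be $\mathcal M$ with a new initial state. This state moves to $s_0$ with probability $\exp(-z)$ and to $E$ otherwise. It represents a background risk of at most $z$ that no policy can influence.

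We draw $z$ once, uniformly from $(0,\sigma]$, and use it for all parameters. We write $R_z$, $Q_z$ and $Q_z^*$ for the resulting probabilities. Set
$$\Lambda=\frac{14n^3L}{\sigma},\qquad h=\Big\lceil\frac{4\Lambda}{\varepsilon(1-\beta)}\Big\rceil,\qquad N=\Big\lceil\frac2\varepsilon\Big(h^m+\ln\frac2{1-\beta}\Big)\Big\rceil .$$

**Algorithm 2** (Causal identification for a upMDP).

1. Draw $z$, and divide $[0,1]^m$ into $h^m$ equal cubes.
2. Run Algorithm 1 on $\mathcal M_u^z$ at the center $u$ of each cube. Let $\mathcal C_0$ collect the causes returned.
3. Draw $N$ independent parameters from $\mathbb P$.
4. Return an inclusion-minimal $\mathcal C^*\subseteq\mathcal C_0$ that contains a complete cause for every sample for which $\mathcal C_0$ does.

**Theorem 3.** *For every upMDP and every $\sigma>0$, the following hold.*

*(a) Algorithm 2 returns at most $h^m$ sets, and its output is almost surely nonredundant for $Q_z$. With probability at least $\beta$ over $z$ and the samples,*
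$$R_z(\mathcal C^*)\ \ge\ Q_z(\mathcal C^*)\ \ge\ Q_z^*-\varepsilon .$$

*(b) If $m=1$, the smallest collection with $Q_z(\mathcal C)=Q_z^*$ has expected size at most $1+\Lambda$.*

**Remark 1** (Proof idea). Exponentially many sets can gain or lose the status of a cause as $z$ varies, so a union bound over sets is too weak. The latest cause, however, changes fewer than $n^2$ times. Moreover, the effect of any small change of the transition probabilities lies between the effects of two nearby values of $z$.

**Remark 2** (Meaning for the original model). Every cause of $\mathcal M_u^z$ is a cause of $\mathcal M_u$. Conversely, a cause of $\mathcal M_u$ remains one if each inequality in (S) holds with a margin greater than $\sigma$. Thus, in the absence of ties, a complete cause of $\mathcal M_u^z$ is a true cause of $\mathcal M_u$ that covers every undesired path covered by any cause with that margin.

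## 5 Example: Models That Require Exponentially Many Causes

### 5.1 Setup

We construct an acyclic MDP with $6k+6$ states. The notation $s\to[p]\,s',s''$ means that $s$ has one action, which leads to $s'$ with probability $p$ and to $s''$ otherwise. The *ladder states* are
$$l_0\to[2/5]\,e,\bot,\qquad r_0\to[3/5]\,e,\bot,\qquad x_0\to[\xi]\,e,\bot,$$
and, for $0\le j<k$,
$$a_j\to[\alpha]\,r_j,l_j,\qquad b_j\to[\gamma]\,r_j,l_j,\qquad c_j\to[\kappa]\,r_j,l_j,$$
$$l_{j+1}\to[p]\,x_j,l_j,\qquad r_{j+1}\to[q]\,x_j,b_j,$$
together with $x_{j+1}$, which has two actions leading surely to $x_j$ and to $a_j$.

The initial state has two actions. The first leads to $e$ with probability $\theta$. The second leads, with total probability $1/10$, to a uniformly chosen ladder state.

We use two models, both with $p=q=1/2$ and uniform $\mathbb P$.

| Model | $m$ | $\alpha$ | $\gamma$ | $\kappa$ | $\xi$ | $\theta$ |
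|---|---|---|---|---|---|---|
| A | 1 | $1/2$ | $1/2$ | $3/8$ | $(2+u)/5$ | $(2+u-u^2/2)/5$ |
| B | 2 | $2/5$ | $1/5$ | $1/4$ | $(1+2u_1)/4$ | $(1+2u_2)/4$ |

A *small perturbation* shifts each transition distribution by a vector independent of $u$, keeping its support and moving it by at most $1/100$ in total variation. Different distributions may receive different shifts. The perturbation may also add a background risk with $z\le1/10$.

### 5.2 Results

**Theorem 4.** *In Model A, and in every small perturbation of Model B, we have $Q^*=1$ and $R=Q$. Moreover:*

*(a) In Model A, every collection satisfies $R(\mathcal C)\le2^{-k}|\mathcal C|$.*

*(b) In every small perturbation of Model B, every collection with $R(\mathcal C)=1$ has at least $2^k$ members.*

Both models have $L\le3$. Theorems 3 and 4 therefore give the following worst-case numbers of complete causes, as functions of $n$ for fixed $m$, $L$, $\sigma$, $\varepsilon$ and $\beta$.

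| | No perturbation | Random background risk |
|---|---|---|
| PAC, any $m\ge1$ | $2^{\Theta(n)}$ | polynomial |
| Exact, $m=1$ | $2^{\Theta(n)}$ | polynomial in expectation |
| Exact, $m\ge2$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

**Remark 3.** One could respond to Example 1 by redefining a cause as any subset of $\mathscr C$ satisfying (M). The table holds for that definition too. Proposition 1 below shows that $\mathscr C$ itself is stable, and the two definitions agree on Models A and B.

## 6 Related Works

### 6.1 Verification of Uncertain and Perturbed Systems

Scenario methods bound the probability that a sampled MDP satisfies a fixed specification [Badings et al., 2022]. They do not bound the number of different explanations that the samples require.

Theorem 3 is a smoothed analysis in the sense of Spielman and Teng [2004]. Stabilizing an output by a random threshold is a known device, used for example by Impagliazzo et al. [2022]. Christ and Yannakakis [2023] proved lower bounds for policy iteration that survive all small perturbations, and Theorem 4(b) has the same form.

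Our ladder implements the iterated tent map that Telgarsky [2016] used for neural networks. Model A uses the relation between this map and the parabola, as in Yarotsky [2017].

### 6.2 Causal Analysis for Stochastic Systems

Kleinberg and Mishra [2009] studied probability raising in Markov chains, where the phenomenon of Example 1 cannot occur. The definition of SPR causes and the single-state test are due to Baier et al. [2022, 2024]. Their NP-hardness results concern the weaker *global* causes. The problem of exhaustive and nonredundant collections is due to Oura and Ito [2025]. The elimination in Algorithm 1 resembles propagation for max-closed constraints [Jeavons and Cooper, 1995]. Recent work on other causal questions for MDPs includes causal abstractions [Schmidt et al., 2026] and robust counterfactuals [Lally et al., 2026].

## 7 Conclusion

Optimizing the recall of SPR causes is NP-hard, but complete causes can be found in polynomial time by working backward from the undesired states. For uncertain models with few parameters, a random background risk and a PAC tolerance together give explanations of polynomial size. In general, neither suffices alone.

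Our positive results assume a fixed graph and give no guarantee at parameters where no complete cause exists. It remains open whether Theorem 3 holds when only existing transitions are perturbed.

# Supplementary Material

## A Derivation of Main Theorems

### A.1 The Passing Condition

Fix $c$ and $B$ with $\psi=\psi_{c,B}\ne\emptyset$, and define
$$g_B(\pi)=\Pr\nolimits^\pi(\Diamond E\wedge\neg\psi)+w_c\Pr\nolimits^\pi(\psi).$$

**Lemma 2.** *The state $c$ passes against $B$ if and only if $g_B(\pi)<w_c$ whenever $\Pr^\pi(\psi)>0$. If it passes, then $g_B(\pi)\le w_c$ for all $\pi$. Passing is decidable in polynomial time.*

*Proof.* The required inequality can be written as
$$(1-\Pr\nolimits^\pi(\psi))\Pr\nolimits^\pi(\Diamond E\mid\psi)>\Pr\nolimits^\pi(\Diamond E\wedge\neg\psi).$$
The behavior of $\pi$ after $\psi$ affects only the conditional probability, whose minimum is $w_c$. This proves the first claim.

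Convex combinations of the path measures of policies are again induced by policies, and $g_B$ is affine in the measure. If $g_B(\pi)>w_c$, mix into $\pi$ a small amount of a policy that gives $\psi$ positive probability. The result violates the first claim.

Finally, add to each state a bit that records whether $B$ has been visited. Then $\psi$ is the event of reaching $(c,0)$, and the polynomial single-state test applies [Baier et al., 2022, Algorithm 2 and Lemma 4]. ∎

**Lemma 3.** *Suppose that $\emptyset\neq\psi_{c,B}\subseteq\psi_{c,B'}$ and that $c$ passes against $B$. If $w_c<v_c$ or $c\in\mathscr C$, then $c$ passes against $B'$.*

*Proof.* Write $\psi$ and $\psi'$ for the two events. If $w_c=v_c$ and $c\in\mathscr C$, then every policy with $\Pr^\pi(\psi')>0$ satisfies
$$\Pr\nolimits^\pi(\Diamond E\mid\psi')=w_c=\Pr\nolimits^\pi(\Diamond E\mid\Diamond c)>\Pr\nolimits^\pi(\Diamond E).$$

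Now let $w_c<v_c$, and suppose that $\Pr^\pi(\psi')>0$ and $g_{B'}(\pi)\ge w_c$. We may assume that $\pi$ maximizes the probability of $E$ after $\psi'$, since this changes neither quantity. By Lemma 2,
$$w_c\ \ge\ g_B(\pi)=g_{B'}(\pi)+(v_c-w_c)\Pr\nolimits^\pi(\psi'\wedge\neg\psi).$$
Hence $g_B(\pi)=w_c$ and $\Pr^\pi(\psi)=\Pr^\pi(\psi')>0$. This contradicts passing against $B$. ∎

*Proof of Lemma 1.* Let $C$ be a cause, suppose that $c\in C\setminus\mathscr C$, and put $B=C\setminus\{c\}$. Lemma 3 with $B'=\emptyset$ forces $w_c=v_c$. Thus $g_B(\pi)=\Pr^\pi(\Diamond E)$, and Lemma 2 gives $v_{s_0}\le w_c$.

Since $c\notin\mathscr C$, some $\pi$ reaches $c$ with positive probability and has $\Pr^\pi(\Diamond E)\ge w_c$. It follows that $\Pr^\pi(\Diamond E)=v_{s_0}=w_c$ and $\Pr^\pi(\psi_{c,B})=0$. So, with positive probability, $\pi$ reaches $c$ after first meeting $C$ at some $b\ne c$. Condition (S) for $b$ gives $v_b>v_{s_0}$. This is a tie, which proves the first claim.

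A complete cause therefore meets every undesired path that any cause meets, and so it is recall-optimal. A cause that is not complete meets strictly fewer undesired paths. Its recall is then smaller under the policy that chooses actions uniformly. ∎

### A.2 Derivation of Theorem 1

**Part (a).** Finding a maximum independent set in a graph $(V,F)$ of maximum degree three is NP-hard [Garey et al., 1976]. Given such a graph with $F\neq\emptyset$, put $\mu=1/(4|V|+48|F|)$ and use the following states.

- The state $t$ has two actions, leading to $e$ with probabilities $3/4$ and $1$.
- For each $f\in F$, the state $b_f$ moves to $t$ with probability $1/2$ and to $e$ with probability $1/8$.
- For each $i\in V$, the state $a_i$ moves to $e$ with probability $3/4$, and to $b_f$ with probability $1/12$ for each edge $f$ at $i$.

The initial state moves to each $a_i$ with probability $\mu$ and to each $b_f$ with probability $12\mu$. These probabilities sum to $1/4$. It also moves to $t$, with the probability that makes
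$$v_{s_0}=\tfrac12+\tfrac18\big(12+\tfrac1{24}\big)\mu<0.54 .$$
That probability lies in $[1/4,0.54]$, so the MDP is well defined.

Neither $s_0$ nor $\bot$ lies in a cause. Any set $C$ of the listed states satisfies (M), because each is a successor of $s_0$. The states $t$ and $a_i$ always pass, since their minimal values are at least $3/4>v_{s_0}$.

For $b_f$ we have $w_{b_f}=1/2$ and $v_{b_f}=5/8$. Let $j_f$ be the number of endpoints $i$ of $f$ with $a_i\notin C$. Under every policy, $\psi_{b_f,C\setminus\{b_f\}}$ has probability $(12+j_f/12)\mu$. Hence
$$\max_\pi g_{C\setminus\{b_f\}}(\pi)=v_{s_0}-\tfrac18(12+j_f/12)\mu .$$
This is below $1/2$ exactly when $j_f\ge1$. So $C$ is a cause if and only if it contains no $b_f$ together with the states of both endpoints of $f$.

Adding $t$ to a cause that lacks it preserves causality and raises the recall by at least $3/16$ under every policy. If $t\in C$, the probability of reaching $e$ without meeting $C$ is
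$$X(C)=\tfrac34\mu\,|\{i:a_i\notin C\}|+\tfrac18\sum_{f:\,b_f\notin C}(12+j_f/12)\mu ,$$
which does not depend on the policy. The recall is $1-X(C)/\Pr^\pi(\Diamond e)$. Both optimization problems therefore have the same solutions, namely the causes containing $t$ that minimize $X$.

Suppose that $b_f\notin C$. Remove the state of one endpoint if necessary, and add $b_f$. The result is a cause. The term for $f$, which is at least $3\mu/2$, disappears, and the other terms grow by at most $3\mu/4+2\mu/96$. Thus every minimizer contains all the states $b_f$, and its states $a_i$ form a maximum independent set.

**Part (b).** Causes can be checked in polynomial time by Lemma 2. The worst-case recall is an extremal conditional reachability probability, which is computable in polynomial time [Baier et al., 2014]. So the problem is in NP.

Take a 3-CNF formula with $k$ variables and three distinct literals per clause. For variable $i$, use a copy $a_i,b_i$ of the states $a,b$ of Example 1, representing its two literals. All these states have minimal value $1/2$ and maximal value $1$. Put $\mu=2/(12k-3)$, so that $3k\mu-3\mu/4=1/2$. The initial state has:

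- an action $*$ that moves to each $a_i$ with probability $2\mu$ and to each $b_i$ with probability $\mu$;
- for each clause, an action that moves to each of its literals with probability $1/10$.

For a set $C$ of literals and $c\in C$, a clause action gives $g_{C\setminus\{c\}}\le3/10$. After $*$, the event $\psi_{c,C\setminus\{c\}}$ has positive probability, and the maximum of $g_{C\setminus\{c\}}$ is
$$\begin{cases}3k\mu-\mu&\text{if }c=a_i,\\ 3k\mu-3\mu/2&\text{if }c=b_i\text{ and }a_i\notin C,\\ 3k\mu-\mu/2&\text{if }c=b_i\text{ and }a_i\in C.\end{cases}$$
Only the last value is at least $1/2$. Hence the causes are exactly the sets of literals with no complementary pair.

If the formula is unsatisfiable, every cause misses some clause. Choosing that clause and then *low* gives recall $0$.

If $C$ is a satisfying assignment, then under every initial action at least a third of the probability of entering a literal state goes to $C$. From there, $e$ is reached with probability at least $1/2$. The recall is thus at least $1/6$ under every policy. ∎

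### A.3 Derivation of Theorem 2

The set $K(U)$ satisfies (M). It also meets every undesired path that $U$ meets: the last state of $U$ on such a path lies in $\mathrm{last}(U)$, and the first state of $\mathrm{last}(U)$ on it lies in $K(U)$.

We use the following observation.

$(*)$ *If $C\subseteq U$ is a complete cause, then every path from $s_0$ that avoids $C$ also avoids $K(U)$.*

Otherwise, cut the path at a state $b\in K(U)$ and continue from $b$ to $E$ without meeting $U$ again. The resulting undesired path meets $\mathscr C$ and avoids $C$, contradicting completeness.

We claim that every complete cause $C$ stays inside $U$. This holds initially. Suppose that it holds at some iteration, and let $c\in C\cap K(U)$. By (M) and $(*)$,
$$\emptyset\ne\psi_{c,C\setminus\{c\}}\subseteq\psi_{c,K(U)\setminus\{c\}} .$$
Since $c\in\mathscr C$, Lemma 3 shows that $c$ passes against $K(U)\setminus\{c\}$. So no state of $C$ is removed, which proves the claim.

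When the loop ends, $K(U)$ is a cause, so any set returned is complete. If a complete cause $C$ exists, then $C\subseteq U$. Hence $K(U)$ meets every undesired path that $C$ meets, and it is returned. By $(*)$, $\mathrm{Pre}(C)\subseteq\mathrm{Pre}(K(U))$.

By (M), a cause $C$ consists of the successors of $\mathrm{Pre}(C)$ that lie outside $\mathrm{Pre}(C)$. Thus $\mathrm{Pre}(C)$ determines $C$, which gives uniqueness.

The algorithm has at most $n$ iterations, each with at most $n$ passing tests. All other steps are graph searches. ∎

### A.4 Derivation of Theorem 3

The *signature* of an MDP is the pair consisting of $\mathscr C$ and the output of Algorithm 1. Let $\mathcal F(\mathcal M)$ be the family of all causes of $\mathcal M$.

**Lemma 4.** *Let $\mathcal M_1,\mathcal M_2,\mathcal M_3$ have the same graph, with $\mathcal F(\mathcal M_1)\subseteq\mathcal F(\mathcal M_2)\subseteq\mathcal F(\mathcal M_3)$. If $\mathcal M_1$ and $\mathcal M_3$ have the same signature, then $\mathcal M_2$ has it too.*

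*Proof.* The three sets $\mathscr C$ coincide, so the families of complete causes are nested. If $\mathcal M_3$ has no complete cause, neither does $\mathcal M_2$. Otherwise, the common latest cause of $\mathcal M_1$ and $\mathcal M_3$ is complete in $\mathcal M_2$. It is latest there because it is latest in the larger family. ∎

**Lemma 5.** *The family $\mathcal F(\mathcal M^z)$ shrinks as $z$ grows. If $\mathcal M$ and $\mathcal N$ are $\eta$-close, then $\mathcal F(\mathcal M^{z+7n\eta})\subseteq\mathcal F(\mathcal N^z)$ for all $z>0$.*

*Proof.* Assume $\eta>0$. Condition (M) depends only on the graph, and the new initial state lies in no cause. Fix $c$ and $B$ with $\psi=\psi_{c,B}\neq\emptyset$. By Lemma 2, $c$ passes against $B$ in $\mathcal M^z$ if and only if
$$1-w_c<\exp(-z)\,(1-g_B(\pi))\quad\text{whenever }\Pr\nolimits^\pi(\psi)>0,\tag{1}$$
where all quantities refer to $\mathcal M$. This proves the first claim.

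Whether $w_s=1$, and whether $v_s=1$, depend only on the graph [Baier and Katoen, 2008]. If $w_c=1$, then (1) fails exactly when some policy has $\Pr^\pi(\psi)>0$ and $\Pr^\pi(\Diamond E)=1$. Equivalently, some path in $\psi$ uses only actions all of whose successors have maximal value one. In this case passing depends neither on $z$ nor on the positive probabilities.

Now let $w_c<1$, and put
$$\ell(\mathcal M)=\ln\frac{1-\max_\pi g_B(\pi)}{1-w_c}\in[-\infty,\infty).$$
By (1) and Lemma 2, $z<\ell(\mathcal M)$ implies passing, and passing implies $z\le\ell(\mathcal M)$.

In a Markov chain on at most $n$ states with a fixed graph, each absorption probability is a ratio of two polynomials in the transition probabilities, with nonnegative coefficients and degree at most $n$ [Freidlin and Wentzell, 1984, Chapter 6, Section 3]. Between $\eta$-close chains, it therefore changes by a factor of at most $\exp(2n\eta)$. This also covers the probability of never reaching a set, which is the probability of entering the states that cannot reach it. Optimizing over memoryless deterministic policies gives the same factor for each $1-w_s$ and each $1-v_s$.

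The number $1-\max_\pi g_B(\pi)$ is the minimum, over memoryless deterministic policies, of
$$\Pr(\psi)(1-w_c)+\sum_{b\in B}\Pr(B\cup\{c\}\text{ is first met at }b)(1-v_b)+\Pr\big(\neg\Diamond(B\cup\{c\}\cup E)\big).$$
It thus changes by a factor of at most $\exp(4n\eta)$, and $\ell(\mathcal N)\ge\ell(\mathcal M)-6n\eta$. If $c$ passes in $\mathcal M^{z+7n\eta}$, then $\ell(\mathcal N)\ge z+n\eta>z$, so $c$ passes in $\mathcal N^z$. ∎

**Proposition 1.** *Fix an MDP $\mathcal M$ and $\eta>0$. With probability at least $1-14n^3\eta/\sigma$ over $z$, the MDPs $\mathcal N^z$ have the same signature for all $\mathcal N$ that are $\eta$-close to $\mathcal M$.*

*Proof.* As $z$ grows, the set $\mathscr C$ of $\mathcal M^z$ shrinks. It excludes $E$ and both initial states, so it takes at most $n-1$ values.

While $\mathscr C$ is constant, the family of complete causes shrinks. Hence $\mathrm{Pre}(K)$ shrinks for the latest cause $K$, until no complete cause remains. Since $\mathrm{Pre}(K)$ has between $2$ and $n+1$ elements and determines $K$, this gives at most $n+1$ outputs.

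The signature is therefore constant on each of fewer than $n^2$ intervals that partition $(0,\infty)$. The probability that $z$ is within $7n\eta$ of an endpoint, including $0$, is at most $14n^3\eta/\sigma$. For any other $z$, Lemma 5 gives
$$\mathcal F(\mathcal M^{z+7n\eta})\subseteq\mathcal F(\mathcal N^z)\subseteq\mathcal F(\mathcal M^{z-7n\eta}),$$
and the two outer MDPs have the same signature. Lemma 4 completes the proof. ∎

*Proof of Theorem 3.* (a) Call a cube *bad* if the signature of $\mathcal M_u^z$ is not constant on it. By Proposition 1 with $\eta=L/h$, each cube is bad with probability at most $\Lambda/h$. By Markov's inequality, the bad cubes have $\mathbb P$-mass above $\varepsilon/2$ with probability at most $(1-\beta)/2$. Outside this event, $Q_z(\mathcal C_0)\ge Q_z^*-\varepsilon/2$.

For the pruning step we use the counting argument of Blumer et al. [1987]. Given $z$, the collection $\mathcal C_0$ is fixed and has at most $2^{h^m}$ subcollections. A subcollection that loses more than $\varepsilon/2$ of $Q_z$ loses none of the $N$ samples with probability at most $\exp(-N\varepsilon/2)$. A union bound gives a total failure probability of at most $(1-\beta)/2$. Thus $Q_z(\mathcal C^*)\ge Q_z^*-\varepsilon$ with probability at least $\beta$.

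By minimality, each member of $\mathcal C^*$ is the only member that is complete for some sample. There are finitely many possible families of complete causes. Almost surely, the family of each sample therefore has positive $\mathbb P$-probability. This proves nonredundancy.

It remains to compare $R_z$ with $Q_z$. The maximal value of the new initial state is $1-\exp(-z)(1-v_{s_0})$. If $v_{s_0}=1$, no state has a larger value, and there is no tie. Otherwise this value is strictly increasing in $z$, so a tie occurs for at most $n$ values of $z$. By Fubini's theorem and Lemma 1, $R_z\ge Q_z$ for almost every $z$.

(b) Let $u_1\le\dots\le u_r$ be points of $[0,1]$. By Proposition 1, the signatures at $u_i$ and $u_{i+1}$ differ with probability at most $\Lambda(u_{i+1}-u_i)$. The expected number of distinct signatures is thus at most $1+\Lambda$.

Apply this to the first $r$ terms of an independent sequence of samples, and let $r\to\infty$. By monotone convergence, the expected number of signatures of positive $\mathbb P$-probability is at most $1+\Lambda$. Their latest causes attain $Q_z^*$. ∎

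### A.5 Derivation of Theorem 4

**The causes.** Let $\theta'$ be the probability of $e$ under the first action of $s_0$, including any background risk. Under the second action, the probability of $e$ from $s_0$ is at most $0.11$, whereas $\theta\ge0.24$. So every policy that enters the ladder with positive probability has $\Pr(\Diamond e)<\theta'$. This probability can be arbitrarily close to $\theta'$, whatever the policy does inside the ladder.

It follows that a ladder state $s$ passes against any set of other ladder states if and only if $w_s\ge\theta'$. The causes are therefore exactly the subsets of
$$\mathscr C=\{\text{ladder states }s:w_s\ge\theta'\}.$$
In particular, $\mathscr C$ is a complete cause, and $Q^*=1$. The last paragraph of the proof of Lemma 1 gives $R=Q$.

Suppose that $w_{l_j}<\theta'$ for all $j<k$. On the undesired path through $s_0,c_j,l_j,l_{j-1},\dots,l_0,e$, only $c_j$ can lie in $\mathscr C$. Every complete cause $C$ then satisfies
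$$c_j\in C\iff w_{c_j}\ge\theta'\qquad(0\le j<k).\tag{2}$$

**The recursion.** At level $j$, use the affine coordinate in which $w_{l_j}$ is $0$ and $w_{r_j}$ is $1$. Let $t_j$ and $\tau_j$ be the coordinates of $w_{x_j}$ and $\theta'$. The values of $l_{j+1}$, $x_{j+1}$ and $r_{j+1}$ have coordinates
$$pt_j,\qquad\min(t_j,\alpha),\qquad qt_j+(1-q)\gamma .$$
With $D(t)=(1-q)\gamma+(q-p)t$, we obtain
$$t_{j+1}=\frac{\min(t_j,\alpha)-pt_j}{D(t_j)},\qquad\tau_{j+1}=\frac{\tau_j-pt_j}{D(t_j)} .$$
In all the models considered, $D>0$ on $[0,1]$. Condition (2) applies when $\tau_j>0$ for all $j<k$. It then says that $c_j\in C$ if and only if $\tau_j\le\kappa$.

**Part (a).** Here $t_0=u$, $\tau_0=u-u^2/2$ and $D=1/4$. Thus $t_{j+1}=2\min(t_j,1-t_j)$, which is the tent map. If $\tau_j=t_j-t_j^2/2$, then
$$\tau_{j+1}=2t_j(1-t_j)=t_{j+1}-t_{j+1}^2/2,$$
so this identity holds at every level.

Unless $u$ is a dyadic rational, all $t_j$ lie in $(0,1)$, and all $\tau_j$ are positive. Moreover, $\tau_j\le3/8$ if and only if $t_j\le1/2$. Each branch of the tent map sends half of $[0,1]$ affinely onto $[0,1]$. Hence each of the $2^k$ patterns of the events $t_j\le1/2$ has probability $2^{-k}$. By (2), a fixed set is complete for at most one pattern.

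**Part (b).** The constants may now depend on the level, but each is within $1/100$ of its nominal value. At each level, define
$$I^0=(0,\gamma),\qquad I^1=\Big(\gamma+\frac{\alpha-\gamma}{q},\ \frac\alpha p\Big).$$
The left endpoint of $I^1$ lies in $(0.56,0.64)$, and its right endpoint lies in $(0.76,0.84)$. Thus $I^0$ lies below $\alpha$ and $I^1$ lies above it.

The continuous map $t_j\mapsto t_{j+1}$ takes the values $0,1$ at the endpoints of $I^0$ and the values $1,0$ at those of $I^1$. The image of either interval therefore contains $(0,1)$. By backward induction, for every $\omega\in\{0,1\}^k$ there is a nonempty open set of $t_0$ such that $t_j\in I^{\omega_j}$ for all $j<k$.

For such $t_0$, the interval $[w_{l_{j+1}},w_{r_{j+1}}]$ has coordinates $[pt_j,\ qt_j+(1-q)\gamma]$ at level $j$. It lies in $(0,0.21)$ if $\omega_j=0$ and in $(0.27,1)$ if $\omega_j=1$. In particular, these intervals are nested.

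Choose any $\theta'\in(w_{l_k},w_{r_k})$. Then all $\tau_j$ are positive. Since $\kappa\in[0.24,0.26]$, we have $\tau_j\le\kappa$ exactly when $\omega_j=0$.

These choices form a nonempty open set of pairs $(w_{x_0},\theta')$ in $[0.39,0.61]^2$. The two coordinates are increasing affine functions of $u_1$ and $u_2$, and both ranges contain $[0.34,0.74]$. So every $\omega$ occurs with positive probability. By (2), different $\omega$ require different causes. ∎

## B Computational Complexity of Algorithm 2

Algorithm 2 makes $h^m$ calls to Algorithm 1 and at most $Nh^m$ completeness tests. Each takes time polynomial in the encoding of the instantiated MDP. Pruning takes one pass over $\mathcal C_0$. For fixed $m$, the numbers of calls and samples are polynomial in $n$, $L$, $1/\sigma$, $1/\varepsilon$ and $1/(1-\beta)$.
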